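# Shared Optima Are Not Enough: The Price of Unknown Clusters in Personalized and Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that share their stationary points can train one model together, even if their gradients disagree elsewhere. We determine what this costs when nobody knows which clients they are. Suppose that $N$ clients with smooth non-convex losses form $K$ clusters, and that the variance of the gradients in a cluster is at most $A^2$ times the squared norm of their mean. With known clusters, serving all clients costs as much as training $K$ models. With unknown clusters, we prove that it costs as much as training $\min\{N,K^{1+A^2}\}$ models. This holds for every fixed real $A>0$, up to factors polylogarithmic in $K$ and terms of lower order in the accuracy. Our algorithm needs no separation between clusters and tolerates a malicious majority. Our lower bound applies to all algorithms and uses only honest clients. A cost exponential in $A^2$ remains even for two honest, well-separated clusters.

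## 1 Introduction

Consider $N$ clients with smooth, possibly non-convex losses $f_1,\dots,f_N$. Each can compute stochastic gradients of its own loss and wants an approximately stationary point. A set $S$ of clients can pool its work by training on $f_S=\frac1{|S|}\sum_{j\in S}f_j$. This helps if the stationary points of $f_S$ are stationary for every member, which is usually quantified as

$$\frac1{|S|}\sum_{j\in S}\|\nabla f_j(x)-\nabla f_S(x)\|^2\le A^2\|\nabla f_S(x)\|^2\qquad\text{for all }x.\tag{1}$$

We call such a set an *$A$-cluster*. Condition (1) is the strong growth condition [2] applied across clients. Werner et al. [1] proposed it as a basis for personalized federated learning, with the bound imposed on each summand. In that case we call the cluster *uniform*. Both versions ask for much less than identical data. Once $A\ge1$, two members may have orthogonal gradients.

Training one model to gradient norm $\epsilon$ takes of order $T_\epsilon=LF\sigma^2/\epsilon^4$ stochastic gradients [3, 4]. Here $L$ is the smoothness, $F$ the initial suboptimality and $\sigma^2$ the noise variance. If the clients form $K$ known clusters of size $n$, then for fixed $A$ they can all be served with $O(KT_\epsilon)$ gradients. If they train alone, they use of order $NT_\epsilon$. The basic question is where the cost lies when the clusters are unknown. We show that, as $\epsilon\to0$ and up to polylogarithmic factors, it is

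$$\min\{N,\;K^{1+A^2}\}\cdot T_\epsilon.\tag{2}$$

So the worst-case speedup from collaboration is $\max\{1,n/K^{A^2}\}$, compared with $n$ for known clusters.

### 1.1 Related Work

**Personalization via Clustering.** Ghosh et al. [5] and Sattler et al. [6] introduced clustered training based on loss values and on gradients, respectively. Even et al. [7] proved optimal sample complexities under additive bounds on the differences between clients.

Later guarantees for choosing collaborators rely on closeness or stability of their gradients. The theorem for CoBo [8] requires $\|\nabla f_i-\nabla f_j\|^2\le M^2\|\nabla f_i+\nabla f_j\|^2$ with $M^2<1/5$ inside a cluster. Philippenko et al. [9] give client $j$ weight only when $\|\nabla f_j-\nabla f_i\|<\|\nabla f_i\|$. Kiselman and Levy [10] learn weights online, and their main theorem assumes gradient differences that are constant in time. These results do not cover general $A$-clusters.

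The closest work is [1].

- **Similarities:** 1) Both works treat smooth non-convex losses with bounded gradient noise. 2) Both define clusters by (1) and allow malicious clients.
- **Differences:** 1) Our upper bound needs neither uniform clusters nor separation. 2) Malicious clients may outnumber any cluster. 3) Our lower bounds concern the optimization problem, while theirs concerns one mean estimation step. 4) Their Theorem 3 states a rate polynomial in $A$. Section 3.4 shows that this rate cannot hold for large $A$.

**Multitask learning.** Hanneke and Kpotufe [11] showed that a shared optimal classifier does not let a learner adapt to the best subset of sources. Their obstruction comes from having few samples per source. Ours comes from searching among many plausible clusters.

**Robustness.** If the honest clients form one $A$-cluster, robust aggregation converges when the malicious fraction is at most a small multiple of $1/(1+A^2)$ [12]. For (1) with an added constant term, Allouah et al. [13] showed that no single output model can be robust at a malicious fraction of $1/(2+A^2)$ or more. We pass this limit by producing a list of models from which each client chooses with its own data. This is the principle of list-decodable learning [14, 15].

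**Techniques.** Our random reweighting is a discrete form of Eldan's stochastic localization [17, 18]. Our potential is an exponential of the relative entropy used to analyze multiplicative weights [19]. Auditing workers through running sums of inner products appears in [16]. The hard functions use probabilistic zero-chains [3, 21].

At a single point, the sampling lemma of [20] gives $K^{O(A^2)}$ guesses for a cluster's mean gradient. Optimization needs such guesses along a long adaptive trajectory. We show that the whole trajectory costs only $K^{1+A^2}$ attempts, and that this exponent is exact.

### 1.2 Our Contributions

- We give a random reweighting of the clients under which one potential per cluster is a submartingale, simultaneously for all clusters (Theorem 1).
- We build an algorithm that serves all clusters with $\tilde O(K^{1+A^2}T_\epsilon)$ stochastic gradients plus lower-order terms, whatever the remaining clients do (Theorem 2).
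- We prove a matching lower bound for every real $A>0$ (Theorem 3).
- Under the assumptions of [1], we show that the clusters can be recovered at a one-time cost (Corollary 1), and that a cost exponential in $A^2$ is needed for any speedup beyond $O(A)$ (Theorem 4).

## 2 Existing Clustering Methods under Shared Optima

Gradient-based methods group clients whose gradients look alike. Two examples show why this is inadequate under (1). They are the seeds of our two lower bounds.

### 2.1 Failure Modes of Existing Methods

**Example 1: all clients are equally far apart.** Take $kK$ clients with losses $\frac12\|x-e_j\|^2$, where the $e_j$ are orthonormal. Divide them secretly into $K$ groups of size $k$. Alter each loss in a ball of radius about $k^{-1/2}$ around its group's centroid, so that the centroid becomes stationary. This can be done so that each group is a uniform cluster with $A^2=O(k)$. Outside these balls, any two gradients are at distance exactly $\sqrt2$, so comparing them reveals nothing.

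**Example 2: too many valid clusters.** Let $x\in\mathbb R^\ell$. For every cyclic interval $W$ of $b$ coordinates and every pattern $s\in\{\pm1\}^W$, create a client with loss $\frac12\|x_W-s\|^2$. Any string $\theta\in\{\pm1\}^\ell$ agrees with a fraction $1/K=2^{-b}$ of the clients. These clients satisfy (1) with $1+A^2=\ell/b$. Hence $2^\ell=K^{1+A^2}$ different sets are valid clusters of size $N/K$. We will extend this example so that only about $K$ of them remain valid and testing one requires training a model.

## 3 Proposed Method: Federated-Localization (Algorithm 2)

The server keeps a probability vector $w$ over the clients and trains on their weighted gradient. When that gradient is nearly zero, the server records the model and shifts weight toward the clients whose gradients point in a random direction. It then resumes training. The procedure is run about $K^{1+A^2}$ times, and each client keeps the recorded model that suits it best.

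**Notation.** Let $K\ge2$, and put

$$\rho=1+A^2,\qquad \kappa=1/\log_2K,\qquad q=\rho+2\kappa,\qquad \gamma=\kappa/(4q^2).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $c_A,C_A$ may depend on $A$. We take $0/0=0$.

### 3.1 Analysis of the Reweighting Procedure

> **Algorithm 1: Random-Tilt**
>
> **Input:** a positive probability vector $w$, and vectors $z_1,\dots,z_N$ that are not all equal.
>
> 1. Let $v=\sum_jw_jz_j$ and $r=\max_j\|z_j-v\|$.
> 2. Take an orthonormal basis of the span of the $z_j-v$, padded with zero vectors to a list of length $N$. Let $e$ be a uniformly random entry of the list times an independent random sign.
> 3. **Output** $w'_j=w_j(1+X_j)$, where $X_j=\gamma\langle z_j-v,e\rangle/r$.

For a set $S$ of clients, define the potential

$$\Phi_S(w)=\prod_{j\in S}\big(|S|\,w_j\big)^{q/|S|}.$$

By the AM–GM inequality, $\Phi_S\le1$. If $|S|\ge N/K$ and $w$ is uniform, then $\Phi_S(w)\ge K^{-q}=K^{-\rho}/4$.

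**Theorem 1.** *The output of Algorithm 1 has the following properties.*

*(a) It is a positive probability vector, and $\mathbb Ew'=w$.*

*(b) For every $j$, $\;\mathbb E\ln w_j'\le\ln w_j-\gamma^2\|z_j-v\|^2/(2Nr^2)$.*

*(c) We have $\mathbb E\,\Phi_S(w')\ge\Phi_S(w)$ for every set $S$ such that*

$$\frac1{|S|}\sum_{j\in S}\|z_j-v\|^2\le(\rho+\kappa)\Big\|\frac1{|S|}\sum_{j\in S}(z_j-v)\Big\|^2.\tag{3}$$

*Proof.* See A.1. ∎

If the $z_j$ are gradients and $v=0$, then (3) follows from (1). By (b), repeated tilting eventually drives weights toward zero. By (c), a bounded potential that starts at $K^{-\rho}/4$ must stay away from zero with probability of order $K^{-\rho}$. This is the source of the exponent in (2).

### 3.2 Analysis of Federated-Localization

We assume the following for every honest client $j$.

- **Assumption 1** (Smoothness and Initial Gap): $\nabla f_j$ is $L$-Lipschitz, and $f_j(0)-\inf f_j\le F$.
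- **Assumption 2** (Bounded Variance): A *call* to client $j$ at $x$ returns an unbiased estimate of $\nabla f_j(x)$ with mean squared error at most $\sigma^2>0$. Each call uses fresh independent randomness.

Clusters consist of honest clients. The *cost* of an algorithm is the total number of calls to honest clients. The outputs $\hat x_1,\dots,\hat x_N$ *serve* $S$ if $\frac1{|S|}\sum_{j\in S}\|\nabla f_j(\hat x_j)\|^2\le\epsilon^2$.

**Threat model.** Malicious clients may collude and send arbitrary vectors. They know the losses and the entire history, including the honest reports of the current step. They do not know future random draws.

The algorithm keeps two numbers for each client. The *account* $a_j$ is the total decrease of its loss that the client has claimed. The *share* $b_j$ determines its batch size. We set

$$\lambda=\frac{\kappa\epsilon}{144\rho^{3/2}},\qquad \eta=\frac\lambda L,\qquad H=N\ln(2NK),\qquad M=\lceil16K^\rho\ln(30K)\rceil.$$

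The integers $E,P,R$ are specified in A.2.

> **Algorithm 2: Federated-Localization**
>
> Perform $M$ runs. Each run starts with $x=0$, $w_j=1/N$, $a_j=0$, $b_j=N^{-2}$ and all clients active. Reports of inactive clients are taken to be $0$. A run consists of at most $E$ epochs of the following form.
>
> 1. **Train.** Set $y_0=x$. For $t=0,\dots,R-1$, each active client reports $h_{j,t}$, the mean of $\lceil b_j\sigma^2/\lambda^2\rceil$ calls at $y_t$. Set $h_t=\sum_jw_jh_{j,t}$, $\;u_t=h_t/\|h_t\|$ and $y_{t+1}=y_t-\eta u_t$.
> 2. **Audit.** Draw $t_1,\dots,t_P$ independently and uniformly from $\{0,\dots,R-1\}$. For each $p$, each active client reports $z_{j,p}$, the mean of $\lceil P^2\sigma^2/\lambda^2\rceil$ calls at $y_{t_p}$. Set $v_p=\sum_jw_jz_{j,p}$, $\;\delta_{j,p}=z_{j,p}-h_{j,t_p}$, $\;\delta_p=v_p-h_{t_p}$ and
> $$c_j=\eta R\Big(\frac1R\sum_t\langle h_{j,t},u_t\rangle+\frac1P\sum_p\langle\delta_{j,p},u_{t_p}\rangle-3\lambda\Big).$$
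> 3. **Update.** Execute only the first case that applies.
>    - *Expel.* If an active $j$ has $a_j+c_j>F$ or $\frac1P\sum_p\|\delta_{j,p}\|>\lambda(1+2/\sqrt{b_j})$, deactivate it.
>    - *Record.* If some $\|v_p\|\le11\lambda$, take the first such $p$ and record $y_{t_p}$ with the active clients' reports $z_{j,p}$. If $\max_j\|z_{j,p}-v_p\|\le11\lambda$, end the run. Otherwise replace $w$ by Random-Tilt$(w;z_{1,p},\dots,z_{N,p})$, deactivate clients with $w_j<e^{-H}$, and reset all shares to $N^{-2}$.
>    - *Resize.* If $\frac1P\sum_p\|\delta_p\|>3\lambda$, then for all $j$ set
>    $$s_j=\frac1{P\lambda}\sum_p\Big\langle\delta_{j,p},\frac{\delta_p}{\|\delta_p\|}\Big\rangle,\qquad b_j\leftarrow\max\Big\{N^{-2},\;b_j\Big(1+\frac{s_j-2}{50N^2}\Big)\Big\}.$$
>    - *Advance.* Set $x\leftarrow y_R$, and $a_j\leftarrow a_j+c_j$ for every active $j$.
>
> **Output:** among the recorded points at which client $j$ reported, $\hat x_j$ is one where its report has the smallest norm. If there is none, $\hat x_j=0$.

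**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix any family of disjoint $A$-clusters, each of size at least $N/K$. The other clients may be malicious, or honest with unrelated losses. With probability at least $0.9$, Algorithm 2 serves every cluster in the family at cost at most*

$$C\rho^6(\log K)^5\,K^{1+A^2}\,\frac{LF\sigma^2}{\epsilon^4}\;+\;(NK^\rho)^{C}\Big(1+\frac{LF+\sigma^2}{\epsilon^2}\Big).\tag{4}$$

*On the same event, $\|\nabla f_j(\hat x_j)\|\le\epsilon$ for every member of a uniform cluster in the family.*

*Proof.* See A.2. ∎

The leading term does not depend on $N$ or on the dimension. Malicious clients affect it only through the ratio $K$ of population size to cluster size. The second term has lower order in $\epsilon$. Its polynomial has a large degree, which we have not tried to reduce.

The analysis in [1] also assumes separation.

- **Assumption 3** (Inter-cluster Separation): There are $\Delta>0$ and $D\ge0$ such that, for all $x$ and all $i,j$ in different clusters,
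$$\|\nabla f_i(x)-\nabla f_j(x)\|^2\ge\Delta^2-D^2\|\nabla f_i(x)\|^2.$$

With separation, the price is paid only once.

**Corollary 1.** *Let Assumptions 1–3 hold, and let the honest clients be partitioned into uniform $A$-clusters of size at least $N/K$. Run Algorithm 2 with $\epsilon=\Delta/(3+3D)$. Link two clients if their reports at some recorded point both have norm at most $\epsilon$. With probability at least $0.9$, two honest clients are linked exactly when they are in the same cluster.*

*Proof.* See A.2. ∎

If there are no malicious clients, any method for known clusters can then be run to any accuracy.

### 3.3 Near-Optimality

In the lower bounds, an algorithm may be randomized, may call any client at any point, and sees all answers. As in [3], the dimension of the hard instances is large.

**Theorem 3** (Near-optimality of Federated-Localization). *Fix $A>0$. Let $K\ge C_A$, $\;n\ge C_A\log^2K$, $\;N=Kn$ and $\epsilon^2\le c_A\min\{LF,\sigma^2\}/\log^4K$. There is a random instance satisfying Assumptions 1 and 2, made of $K$ disjoint $A$-clusters of $n$ honest clients each, with the following property. Any algorithm that makes at most*

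$$\frac{c_A}{(\log K)^{7+2A^2}}\,\min\{N,K^{1+A^2}\}\,\frac{LF\sigma^2}{\epsilon^4}$$

*calls leaves at least $N/2$ clients with $\|\nabla f_j(\hat x_j)\|\ge2\epsilon$, with probability at least $0.8$.*

*Proof.* See A.3 and A.4. ∎

On this event some cluster is not served. If $K^\rho\le N$, Theorem 2 matches the bound. If $K^\rho>N$, it is matched by local training with $O(\log N)$ restarts and a validation step [4]. This proves (2) for $K$ and $n$ in the range of Theorem 3.

### 3.4 Separation Does Not Remove the Exponential Cost

The next instance has uniform clusters and a separation that does not shrink with $\sigma$ or $\epsilon$. It therefore satisfies Assumptions 4–7 of [1].

**Theorem 4.** *There are absolute constants $c,C$ such that every $A\ge C$ has an integer $k\le A^2$ with the following property. Let $K\ge2$, let $n$ be any multiple of $k$, and let $\epsilon^2\le c\min\{LF/A^3,\sigma^2\}$. Then there is a random instance made of $K$ uniform $A$-clusters of $n$ honest clients each, satisfying Assumptions 1–3 with $D=1$ and $\Delta^2=cLF/A$, for which the following holds for each client $i$.*

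*Suppose an algorithm makes at most $K^{cA^2}$ calls in total and at most $cT_\epsilon/A$ calls to client $i$. Then, with probability at least $0.9$, we have $\|\nabla f_i\|\ge2\epsilon$ at $\hat x_i$ and at every query point.*

*Proof.* See A.3 and A.5. ∎

Thus, however large its cluster is, a client saves at most a factor $O(A)$ over training alone unless exponentially many calls are made.

**Consequence for Federated-Clustering.** Without malicious clients, Theorem 3 of [1] bounds the mean squared gradient along $T$ iterates by a constant times $\sqrt{A^2(\sigma^2/n+\sigma^3/\Delta)/T}$. Take $A$ large and

$$K=2,\quad L=F=1,\quad A^{20}\le n\le2A^{20},\quad \sigma=A^{-21},\quad \epsilon^2=\sigma^2A^{-10},\quad T=\lceil A^4/\epsilon^2\rceil.$$

The separation condition of that theorem holds, its batch condition holds with batch size one, and its bound is $O(\epsilon^2A^{-6})$. However, the iterates of client $i$ are computed from $T$ calls to $i$ and $NT=A^{O(1)}$ calls in total. By Theorem 4, their expected mean squared gradient exceeds $3\epsilon^2$.

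So the stated rate fails for large $A$. Its proof treats $A^4\|\nabla f_S\|^2$ as small compared with $\Delta^2$ along the trajectory, and the hypotheses do not ensure this.

## 4 Conclusion

Shared stationary points make collaboration useful, but they do not make collaborators easy to find. Under the growth condition (1), not knowing the clusters multiplies the optimal cost by $K^{A^2}$, up to polylogarithmic factors, until training alone becomes cheaper. Malicious clients do not raise this exponent.

Three questions remain open. For uniform clusters we determine the exponent only up to a constant factor, and only for large $A$. The lower-order term in (4) can probably be reduced considerably. Finally, it would be useful to know which further structure, such as convexity, allows a cost polynomial in $A$.

## A Proofs

### A.1 Proof of Theorem 1

We have $|X_j|\le\gamma\le1/4$ and $\sum_jw_jX_j=0$, and the vector $(X_j)$ has a symmetric distribution. This gives (a).

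Every $y$ in the span of the $z_j-v$ satisfies $\mathbb E\langle y,e\rangle^2=\|y\|^2/N$. Part (b) follows, since $\mathbb E\ln(1+X_j)=\frac12\mathbb E\ln(1-X_j^2)\le-\frac12\mathbb EX_j^2$.

For (c), let $\bar X$ and $U$ be the averages of $X_j$ and $X_j^2$ over $S$. Then

$$\begin{aligned}
\mathbb E\,\frac{\Phi_S(w')}{\Phi_S(w)}
&\overset{(i)}\ge\mathbb E\exp\Big(q\bar X-\tfrac q2(1+2\gamma)U\Big)\\
&\overset{(ii)}=\mathbb E\Big[\cosh(q\bar X)\exp\Big(-\tfrac q2(1+2\gamma)U\Big)\Big]\\
&\overset{(iii)}\ge\exp\Big(\tfrac q2\Big[\big(q-\tfrac{q^3\gamma^2}6\big)\mathbb E\bar X^2-(1+2\gamma)\,\mathbb EU\Big]\Big)
\overset{(iv)}\ge1.
\end{aligned}$$

The steps hold for the following reasons.

- (i) $\ln(1+t)\ge t-t^2/2-|t|^3$ for $|t|\le1/2$.
- (ii) The random sign flips $\bar X$ and leaves $U$ unchanged.
- (iii) Use $\ln\cosh t\ge t^2/2-t^4/12$, then $|\bar X|\le\gamma$, then Jensen's inequality.
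- (iv) Condition (3) says that $\mathbb EU\le(\rho+\kappa)\mathbb E\bar X^2$. The choice of $\gamma$ gives $q-q^3\gamma^2/6\ge\rho+\frac32\kappa\ge(1+2\gamma)(\rho+\kappa)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Notation.** Let $\pi=K^{-\rho}/4$ and $\epsilon_0=\epsilon/(2\sqrt\rho)=72\rho\lambda/\kappa$. Define, in this order,

$$J=\frac{2N^2(H+1)}{\gamma^2},\qquad E_1=N+(J+1)\big(1+100N^2\ln(5N^2)\big),\qquad E=\Big\lceil\frac{16E_1}\pi\Big\rceil,$$

$$P=\Big\lceil\frac{1120N^3ME}{\pi}\Big\rceil,\qquad R=\max\Big\{P,\Big\lceil\frac{LF}{E_1\lambda^2}\Big\rceil\Big\}.$$

The numbers $M,E_1,E,P$ and $\epsilon/\lambda$ are all at most $(NK^\rho)^C$.

In a given epoch, let $\mathcal G$ be the set of active honest clients. Put $\Sigma=\sum_{j\in\mathcal G}b_j$ and $\xi_{j,t}=h_{j,t}-\nabla f_j(y_t)$. For a sequence $Y_t$, its *full average* is $\frac1R\sum_tY_t$ and its *audit average* is $\frac1P\sum_pY_{t_p}$. The epoch is *good* if the following hold for all $j\in\mathcal G$.

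- (G1) $\|z_{j,p}-\nabla f_j(y_{t_p})\|\le\lambda$ for every $p$.
- (G2) The audit average of $\|\xi_{j,t}\|$ is at most $2\lambda/\sqrt{b_j}$. The audit average of $\|\sum_{i\in\mathcal G}b_i\xi_{i,t}\|$ is at most $2\lambda\sqrt\Sigma$.
- (G3) The audit and full averages of $\langle\xi_{j,t},u_t\rangle$ differ by at most $\lambda$. The same holds for $\min\{\|h_t\|,11\lambda\}$.

Whether an epoch is good is determined before its update step. The *good prefix* of a run consists of the epochs before its first bad epoch. All statements about one run hold conditionally on the earlier runs.

**Proof of Theorem 2.** We use Lemmas 1–3, which are proved below. By Lemma 1, the probability that any run has a bad epoch is at most $\pi/8\le1/64$.

Fix a cluster $S$ in the family and let $n=|S|$. A run *finds* $S$ if, in its good prefix and while all of $S$ is active, it records a point $y$ with $\|\nabla f_S(y)\|\le\epsilon_0$. Stop the run as soon as one of the following happens:

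1. It finds $S$.
2. An epoch is bad, in which case we stop before its update.
3. A member of $S$ is deactivated.
4. It completes $E$ epochs.

The run cannot end earlier. Indeed, if it ends in the Record case of a good epoch with all of $S$ active, then (G1) gives $\|\nabla f_S\|\le23\lambda\le\epsilon_0$ at the recorded point.

Consider a tilt made before stopping, at a point $y$. Then $m=\|\nabla f_S(y)\|>\epsilon_0$. For $j\in S$, the vector $z_{j,p}-v_p$ is within $12\lambda$ of $\nabla f_j(y)$. Put $t=12\lambda/m\le\kappa/(6\rho)\le1/6$. By (1), the root mean square of these vectors is at most $(\sqrt\rho+t)m$. Their mean has norm at least $(1-t)m$. Condition (3) follows from

$$\Big(\frac{\sqrt\rho+t}{1-t}\Big)^2\le\rho\Big(\frac{1+t}{1-t}\Big)^2\le\rho(1+6t)\le\rho+\kappa.$$

By Theorem 1(c), the stopped process $\Phi_S(w)$ is a submartingale. It starts at or above $\pi$ and never exceeds $1$.

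Case 2 has probability at most $\pi/8$. So does case 4, by Lemma 3 and Markov's inequality. In case 3, Lemma 2 shows that the member was deactivated because $w_j<e^{-H}$. Then $\Phi_S\le(ne^{-H/n})^q\le(2K)^{-q}\le\pi/2$. Optional stopping now gives

$$\pi\le\mathbb P(\text{the run finds }S)+\frac\pi8+\frac\pi8+\frac\pi2.$$

Each run therefore finds $S$ with probability at least $K^{-\rho}/16$. The family has at most $K$ clusters. By the choice of $M$, all of them are found with probability at least $1-1/30$.

Suppose that all epochs are good and that $S$ is found at $y$. By (G1), $\|\nabla f_j(\hat x_j)\|\le\|\nabla f_j(y)\|+2\lambda$ for $j\in S$. The root mean square over $S$ is at most $\sqrt\rho\,\epsilon_0+2\lambda\le\epsilon$. If $S$ is uniform, then $\|\nabla f_j(y)\|\le(1+A)\epsilon_0\le\epsilon/\sqrt2$, so the bound holds for each member.

It remains to bound the cost. By Lemma 2, an epoch in a good prefix costs at most

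$$R\big(16\sigma^2/\lambda^2+N\big)+NP\big(P^2\sigma^2/\lambda^2+1\big).$$

Also $E_1R\le LF/\lambda^2+E_1P$. By Lemma 3, the expected cost of all good prefixes together is at most

$$32M\,\frac{LF\sigma^2}{\lambda^4}+(NK^\rho)^C\Big(1+\frac{LF+\sigma^2}{\epsilon^2}\Big).$$

With probability at least $1-1/30$, their cost is at most $30$ times this, which gives (4). The three failure probabilities sum to less than $0.1$. ∎

**Proof of Corollary 1.** Work on the event above. At a point where a uniform cluster is found, all its members report norms at most $\epsilon/\sqrt2+\lambda\le\epsilon$, so they are linked. Conversely, two linked honest clients have gradient norms at most $1.1\epsilon$ at a common point. If they were in different clusters, Assumption 3 would give $\Delta^2\le1.21(4+D^2)\epsilon^2<\Delta^2$. ∎

**Lemma 1** (Good Epochs). *Given the past, an epoch is bad with probability at most $140N^3/P$.*

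*Proof.* By Chebyshev's inequality, (G1) fails with probability at most $NP/P^2=N/P$.

Suppose that $Y_t$ is determined before the audit and $\mathbb EY_t^2\le s^2$ for all $t$. The audit times are independent of the sequence, so

$$\mathbb E\,(\text{audit average}-\text{full average})^2\le s^2/P.\tag{5}$$

We have $\mathbb E\|\xi_{j,t}\|^2\le\lambda^2/b_j\le N^2\lambda^2$. Hence (G3) fails with probability at most $(N^3+121)/P$.

Each of the at most $N+1$ sequences in (G2) satisfies $\mathbb E[Y_t^2\mid\text{steps before }t]\le s^2$, with $s=\lambda/\sqrt{b_j}$ or $s=\lambda\sqrt\Sigma$. The second case uses independence across honest clients. So the full average is at most $s$ plus an average of martingale differences, and that average has second moment at most $s^2/R\le s^2/P$. Together with (5), this shows that the audit average exceeds $2s$ with probability at most $8/P$. Summing all these probabilities proves the lemma. ∎

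**Lemma 2** (Honest Clients). *In a good prefix, the Expel case never removes an honest client, and $\Sigma\le16$.*

*Proof.* Let $j\in\mathcal G$. Then $\delta_{j,p}=(z_{j,p}-\nabla f_j(y_{t_p}))-\xi_{j,t_p}$, so (G1) and (G2) show that $j$ passes the test on $\|\delta_{j,p}\|$. By (G1), (G3), smoothness and $L\eta=\lambda$,

$$c_j\le\sum_t\big(\eta\langle\nabla f_j(y_t),u_t\rangle-\eta\lambda\big)\le f_j(x)-f_j(y_R).$$

By induction over the epochs, $a_j\le f_j(0)-f_j(x)$. Hence $a_j+c_j\le F$.

Resetting the shares gives $\Sigma\le1$, and deactivation only lowers $\Sigma$. Consider a Resize step, and write $\beta=1/(50N^2)$. Nobody was expelled in this epoch, so every client, honest or not, satisfies

$$|s_j|\le1+2/\sqrt{b_j},\qquad\text{and hence}\qquad|s_j-2|\le5N.\tag{6}$$

Taking the maximum with $N^{-2}$ therefore adds at most $5\beta/N$ to each share. By (G1) and (G2),

$$\sum_{j\in\mathcal G}b_js_j\le\frac1{P\lambda}\sum_p\Big\|\sum_{j\in\mathcal G}b_j\delta_{j,p}\Big\|\le\Sigma+2\sqrt\Sigma.$$

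The new total is thus at most $\Sigma+\beta(5+2\sqrt\Sigma-\Sigma)$. This expression is increasing in $\Sigma$ and is below $16$ at $\Sigma=16$. ∎

**Lemma 3** (Length of a Run). *The expected number of epochs in a good prefix is at most $2E_1$.*

*Proof.* There are at most $N$ Expel epochs. We count the other three kinds in turn.

*Record.* Consider $\sum_{j\text{ active}}(\ln w_j+H+1)$, which starts at no more than $N(H+1)$. Each term is nonnegative, even immediately after a tilt, so deactivation cannot increase the sum. At a tilt we have $r>11\lambda\ge\|v_p\|$, so the maximum defining $r$ is attained by an active client. By Theorem 1(b), a tilt lowers the sum by at least $\gamma^2/(2N)$ in expectation. The expected number of tilts is therefore at most $J$. At most one Record epoch has no tilt.

*Resize.* By (6), a share can grow only when it is below $4$, and then by a factor of at most $1.1$. So $N^{-2}\le b_j\le5$ always. In a Resize epoch, $\sum_jw_js_j=\frac1{P\lambda}\sum_p\|\delta_p\|>3$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ and (6), the quantity $\sum_jw_j\ln b_j$ rises by at least

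$$\beta-25N^2\beta^2=\frac1{100N^2}.$$

Hence a stretch of epochs without a tilt contains at most $100N^2\ln(5N^2)$ Resize epochs. The three kinds counted so far have expected total at most $E_1$.

*Advance.* Here every $\|v_p\|$ exceeds $11\lambda$, and $\frac1P\sum_p\|\delta_p\|\le3\lambda$. So the audit average of $\min\{\|h_t\|,11\lambda\}$ is at least $8\lambda$. By (G3), the full average of $\|h_t\|$ is at least $7\lambda$. Therefore

$$\sum_{j\text{ active}}w_jc_j\ge\eta R(7\lambda-3\lambda-3\lambda)=\eta R\lambda.$$

The quantity $\sum_{j=1}^Nw_j(F-a_j)$ starts at $F$ and is never negative. By Theorem 1(a), tilts preserve it in conditional expectation. Each Advance epoch lowers it by at least $\eta R\lambda$, and nothing else changes it. So the expected number of Advance epochs is at most $F/(\eta R\lambda)\le E_1$. ∎

### A.3 Building Blocks for the Lower Bounds

From here on, the letters used for the parameters of Algorithms 1 and 2 are free for other uses. We keep $\rho=1+A^2$.

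**Notation.**

- Let $\nu(u)=\sqrt{1+\|u\|^2}$. Let $\chi(u)$ be a fixed smooth nonincreasing function of $\|u\|$ that equals $1$ for $\|u\|\le\frac14$ and $0$ for $\|u\|\ge\frac12$. Both have gradients and Hessians bounded by $C$ in every dimension. The vectors $\nabla\nu(u)$ and $-\nabla\chi(u)$ are nonnegative multiples of $u$. Also $\|\nabla\nu(u)\|\ge\frac15$ when $\|u\|\ge\frac14$.
- A *chain* acts on a variable $y=(y_1,\dots,y_R)$ made of $R$ blocks. Its *key* $e=(e_1,\dots,e_R)$ consists of one standard basis vector in each block. Put
$$V(y)=\sum_r\nu(y_r),\qquad\phi_r(y)=\nu(y_r-e_r)-\nu(y_r)-1\in[-2,0],$$
$$G_e(y)=\phi_1(y)+\sum_{r=2}^R\chi(y_{r-1}-e_{r-1})\,\phi_r(y).$$
- The summands of $G_e$ are its *links*. Link $r$ is *open* at $y$ if $r=1$ or $\|y_{r-1}-e_{r-1}\|<\frac12$. A link that is not open has zero gradient.
- Each link has bounded first and second derivatives, and each block occurs in at most two links. So $-2R\le G_e\le0$, $\;\|\nabla G_e\|\le C\sqrt R$ and $\|\nabla^2G_e\|\le C$.
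- Client $j$ has a *private chain* with key $e^j$ on a variable $z$. A *switch* $s\in[0,1]$ can turn off its first link:
$$\Pi_j(z;s)=V(z)+G_{e^j}(z)-s\,(\phi_1(z)+2).$$
Here $\phi_1$ is formed with $e^j$, and the last term counts as part of the first link. Note that $-2\le\partial_s\Pi_j\le0$.
- Every chain is given its own $m$ coordinates in each block. Its key entries are drawn independently and uniformly from the corresponding basis vectors. Different chains thus have different entries.

**Lemma 4** (No Early Stationary Points). *Suppose $\|y_R-e_R\|>\frac14$, and let $r$ be the first index with $\|y_r-e_r\|>\frac14$. Then $\nabla_{y_r}(V+G_e)$ is a positive multiple of $y_r-e_r$ with norm at least $\frac15$.*

*Proof.* This gradient equals $\nabla\nu(y_r-e_r)+\phi_{r+1}\nabla\chi(y_r-e_r)$, with the second term absent if $r=R$. Both terms are nonnegative multiples of $y_r-e_r$. ∎

**Lemma 5** (Heterogeneity of Private Chains). *Let $\bar\Pi$ be the average of $\Pi_j(z;s)$ over $n\ge C$ clients with a common $s$. Then*

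$$\frac1n\sum_j\|\nabla_z\Pi_j-\nabla_z\bar\Pi\|^2\le\frac Cn\|\nabla_z\bar\Pi\|^2+C(1-s)^2,$$

$$\max_j\|\nabla_z\Pi_j-\nabla_z\bar\Pi\|\le C\big(\|\nabla_z\bar\Pi\|+1-s\big).$$

*Proof.* Let $u_j$ be the number of open links $r\ge2$ of client $j$, and let $u=\sum_ju_j$. Then

$$\|\nabla_z\Pi_j-\nabla V\|^2\le Cu_j+C(1-s)^2.\tag{7}$$

For each $r\ge2$, at most one client has link $r$ open, and in that case $\|z_{r-1}\|>\frac12$. Hence $\|\nabla V\|\ge\sqrt u/5$, while the sum of all $u$ open links has gradient norm at most $C\sqrt u$. For $n\ge C$, it follows that $\|\nabla_z\bar\Pi\|\ge\sqrt u/10-2(1-s)$. Thus $u\le C\|\nabla_z\bar\Pi\|^2+C(1-s)^2$.

The variance is at most the average of the left side of (7). Each deviation is at most $2\max_j\|\nabla_z\Pi_j-\nabla V\|$. Both claims follow. ∎

**The stochastic oracle.** In both constructions, a call involves the client's private chain and at most one other chain. The oracle draws one coin $\zeta\sim\mathrm{Bernoulli}(p)$. In each involved chain, it multiplies the gradient of the highest open link by $\zeta/p$. All other terms are differentiated exactly. Links will have gradient norm at most $C$, so the oracle is unbiased with variance at most $C_0/p$ for an absolute constant $C_0$.

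After each call with $\zeta=1$, we disclose to the algorithm the first undisclosed key entry of each involved chain. A chain is *completed* once all $R$ entries are disclosed. A query or output is *lucky* if one of its blocks is at distance less than $\frac12$ from a currently undisclosed entry for that block.

In the *idealized interaction*, every bump $\chi(\cdot-e_r)$ centered at a currently undisclosed entry is replaced by zero, and the link that it controls counts as not open. The real and idealized interactions agree until the first lucky point.

**Lemma 6** (No Lucky Guesses). *Fix a bound on the number of queries and outputs. If $m$ is large enough, then with probability at least $0.99$ the idealized interaction has no lucky point.*

*Proof.* Suppose $i$ entries of an involved chain have been disclosed. In the idealized interaction, its highest open link has index at most $i+1$. If $\zeta=0$, that link is omitted and the other links use only disclosed entries. If $\zeta=1$, entry $i+1$ is disclosed, if it exists. So the undisclosed entries remain uniform and independent of the algorithm's view.

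A block is within distance $\frac12$ of at most one basis vector, and there are at most $2R$ blocks. Each point is therefore lucky with probability at most $2R/m$. A union bound finishes the proof. ∎

**Rescaling.** Suppose a construction has $L_0$-smooth losses with initial gaps at most $F_0R$. Given $g_0>0$, put $\omega=2\epsilon/g_0$ and replace each loss $f$ by $(\omega^2L_0/L)\,f\big(L\,\cdot/(\omega L_0)\big)$. This multiplies gradients by $\omega$ and preserves both forms of (1). Gradient norm $g_0$ becomes $2\epsilon$. Choose

$$R=\Big\lfloor\frac{LF}{\omega^2L_0F_0}\Big\rfloor,\qquad p=\frac{C_0\omega^2}{\sigma^2}.$$

If $R\ge1$ and $p\le1$, then Assumptions 1 and 2 hold, and

$$\frac Rp\ge\frac{c\,g_0^4}{L_0F_0}\,T_\epsilon.\tag{8}$$

### A.4 Proof of Theorem 3

**The instance.** Let $b$ be the largest integer with $\rho\,b\,2^b\log_2(K+1)\le K$, and let $\ell=\lfloor\rho b\rfloor-2$. For $K\ge C_A$ we have $b\le\log_2K$, $\;A^2b\ge3$, $\;\ell\ge\max\{b,12\}$, and

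$$2^\ell\ge c_AK^\rho/(\log K)^{2\rho}.\tag{9}$$

Each cluster draws an independent uniform string $\theta\in\{\pm1\}^\ell$. Each of the $\ell$ cyclic intervals of length $b$ is assigned as the *window* $W_j$ of $\lfloor n/\ell\rfloor$ members. The remaining members get the empty window. The $N$ client labels are permuted uniformly at random.

Every coordinate lies in the windows of the same fraction $\alpha=b\lfloor n/\ell\rfloor/n$ of a cluster. Since $n\ge\rho^2b^2$,

$$\frac1\alpha\le\frac{\rho-2/b}{1-1/(\rho b)}\le\rho-\frac1b.\tag{10}$$

Every $\vartheta\in\{\pm1\}^\ell$ gets a *shared chain* with key $e^\vartheta$ on a variable $y$. Take $\Lambda=C_Ab$ and $\mu=c/\sqrt b$. A client $j$ whose cluster has string $\theta$ has the loss

$$f_j(x,y,z)=\frac\Lambda2\big\|(x-\sqrt R\,\theta)_{W_j}\big\|^2+V(y)+\sum_\vartheta\chi\Big(\frac x{\sqrt R}-\vartheta\Big)G_{e^\vartheta}(y)+\mu\,\Pi_j\big(z;\chi(y_R-e^\theta_R)\big).$$

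The *gates* $\chi(x/\sqrt R-\vartheta)$ have disjoint supports, so a call involves at most one shared chain. For the oracle, links include their gate or their factor $\mu$. The bounds on $G_e$ and its derivatives give $L_0=C\Lambda$ and $F_0=C\Lambda b$.

**Proof of Theorem 3.** By Lemma 7 below, the clusters satisfy (1). Let $k=\min\{N/4,2^{\ell-12}\}$, and suppose the algorithm makes at most $kR/(10p)$ calls. By Lemma 6, we may analyze the idealized interaction and assume that there is no lucky point, at a loss of $0.01$ in probability.

By Markov's inequality, with probability at least $0.9$ at most $kR$ coins equal $1$. In that case at most $k$ private chains and at most $k$ shared chains are completed.

In the idealized interaction, the switch of a client with string $\theta$ is zero until the chain of $\theta$ is completed. So the answers depend on the strings and the cluster assignment only through two kinds of information:

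- each client's window and its *pattern* $\theta_{W_j}$;
- for each completed shared chain $\vartheta$, the set of clients whose string is $\vartheta$.

Completing a shared chain is therefore a test in the sense of Lemma 8 below. Except with probability $2^{-K}$, the first $2^{\ell-12}$ completed shared chains contain the strings of fewer than $K/4$ clusters.

Hence, with probability at least $0.8$, at least $N/2$ clients have neither their own chain nor their cluster's chain completed. At the output of such a client, the switch is zero and $\|z_R-e^j_R\|\ge\frac12$. By Lemma 4, $\|\nabla f_j\|\ge\mu/5$ there.

Now rescale with $g_0=\mu/5$. The condition on $\epsilon$ ensures $R\ge1$ and $p\le1$. By (8), $R/p\ge c_AT_\epsilon/b^5$. Together with (9), this gives the stated number of calls. ∎

**Lemma 7** (The Clusters Are Valid). *Every cluster $S$ of this instance satisfies (1).*

*Proof.* Write $\nabla f_S=(m_x,m_y,m_z)$ and $u=x-\sqrt R\,\theta$. Let $I$ be the indicator of $\|y_R-e_R^\theta\|>\frac14$. We bound the variance of the members' gradients in each variable.

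*The variable $x$.* The variance is $\Lambda^2\alpha(1-\alpha)\|u\|^2$. The mean is $m_x=\Lambda\alpha u+g$, where $g$ comes from at most one gate and $\|g\|\le C\sqrt R$. If this is the gate of $\theta$, then $g$ is a nonnegative multiple of $u$, because $G_{e^\theta}\le0$. If it is another gate, then $\|u\|\ge\sqrt R$. In every case $\|m_x\|\ge(\Lambda\alpha-C)\|u\|$.

By (10), $\alpha\ge1/\rho$ and $(1-\alpha)/\alpha\le A^2-1/b$. So for $\Lambda=C_Ab$ with $C_A$ large, the variance is at most $(A^2-\frac1{2b})\|m_x\|^2$, and also $\|m_x\|\ge\|u\|$.

*The variable $y$.* Members differ only through the switch. The variance is at most $C\mu^2I$.

*The variable $z$.* By Lemma 5, the variance is at most $\frac Cn\|m_z\|^2+C\mu^2I$. For $n\ge C_A$ we have $C/n\le A^2-\frac1{2b}$.

The total variance is thus at most

$$\Big(A^2-\frac1{2b}\Big)\|\nabla f_S\|^2+C\mu^2I.$$

Since $\mu=c/\sqrt b$ with $c$ small, it suffices to show that $I=1$ implies $\|\nabla f_S\|\ge\frac15$. If $\|u\|>\sqrt R/4$, then $\|m_x\|\ge\frac14$. Otherwise the gate of $\theta$ equals $1$. Then $m_y$ equals $\nabla(V+G_{e^\theta})$ plus a nonnegative multiple of $y_R-e^\theta_R$ in the last block. Lemma 4 gives $\|m_y\|\ge\frac15$. ∎

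**Lemma 8** (Patterns Do Not Reveal Strings). *A searcher is given the windows and patterns of all clients. It adaptively tests at most $2^{\ell-12}$ strings, and each test reveals the set of clients with that string. The probability that it tests the strings of at least $K/4$ clusters is at most $2^{-K}$.*

*Proof.* First consider a *blind* searcher, which starts with no information and learns from each test only how many clusters have that string. We may assume that it tests exactly $2^{\ell-12}$ distinct strings. After each test, the strings not yet found are independent and uniform on the untested strings. So the number of clusters found is $\mathrm{Binomial}(K,2^{-12})$. It reaches $K/4$ with probability at most $2^K(2^{-12})^{K/4}=2^{-2K}$.

Let $\tau$ be the table that records, for each of the $\ell$ windows and each pattern, how many clusters show that pattern there. It takes at most $(K+1)^{\ell2^b}\le2^K$ values.

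Given $\tau$, a blind searcher can simulate the original searcher. It assigns windows and patterns to the labels uniformly at random, with the frequencies prescribed by $\tau$. When a test finds some clusters, it reveals for each window the appropriate number of clients. These are chosen uniformly among the unrevealed clients with that window and the matching pattern. Because the labels were uniformly permuted, this simulation has the correct joint distribution with the strings.

Each fixed value of $\tau$ thus defines a blind searcher, which continues arbitrarily if the simulation becomes impossible. A union bound over these searchers gives probability at most $2^K\cdot2^{-2K}$. ∎

### A.5 Proof of Theorem 4

**The instance.** Let $k$ be a large integer, fixed below. Put $r=1/\sqrt{2k}$ and assume $R\ge k$. Each pair $(h,a)\in[k]\times\mathbb Z_K$ is the type of $n/k$ clients. Let $t_j\in\mathbb R^{kK}$ be the basis vector of client $j$'s type.

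Draw $\theta$ uniformly from $\mathbb Z_K^k$. For $a\in\mathbb Z_K$, cluster $a$ consists of the types $(h,\theta_h+a)$ with $h\in[k]$. Its *center* $o$ is the average of $t_j$ over its members. For a member $j$, write $\tilde x=x/\sqrt R$, $\;u=\tilde x-o$ and $s=\chi(u/r)$, and set

$$f_j(x,z)=R\Big(\frac12\|\tilde x-t_j\|^2-s\,\langle o-t_j,u\rangle\Big)+\Pi_j(z;s).$$

We have $\|o-t_j\|\le1$, and $\|u\|\le r/2$ on the support of $s$. The first and second derivatives of $s$ in $u$ are at most $C/r$ and $C/r^2$. Since $R\ge k$, we also have $\|\nabla_xs\|\le C$. These bounds give $L_0=C\sqrt k$ and $F_0=C$.

**The clusters are uniform.** Differentiating gives

$$\nabla_xf_j=\sqrt R\Big(u+(1-s)(o-t_j)-\langle o-t_j,u\rangle\nabla_us\Big)+\partial_s\Pi_j\,\nabla_xs.$$

The vectors $o-t_j$ average to zero over the cluster, and the last term is a nonnegative multiple of $u$. So $\|\nabla_xf_S\|\ge\sqrt R\,\|u\|$.

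A member's deviation from $\nabla_xf_S$ is at most $C\sqrt R$. It vanishes when $\|u\|\le r/4$, where $s=1$. Combining this with Lemma 5,

$$\|\nabla f_j-\nabla f_S\|\le C\|\nabla_zf_S\|+C\sqrt R\;\mathbb 1\{\|u\|>r/4\}\le C_1\sqrt k\,\|\nabla f_S\|$$

for an absolute constant $C_1\ge1$. We take $k=\lfloor A^2/C_1^2\rfloor$.

**The clusters are separated.** Distinct centers are at distance $2r$, so the balls of radius $r/2$ around them are disjoint. For $k\ge8$, these balls lie in $\{\|\tilde x\|\le\frac12\}$. Outside its own cluster's ball, client $j$ has $\nabla_xf_j=\sqrt R(\tilde x-t_j)$.

Take $i$ and $j$ in different clusters. If $\tilde x$ is in neither of their balls, their gradients differ by at least $\sqrt{2R}$. If it is in one client's ball, the other client has gradient norm at least $\sqrt R/2$. In every case,

$$\|\nabla f_i-\nabla f_j\|^2+\|\nabla f_i\|^2\ge R/8.\tag{11}$$

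**The centers are hard to find.** Consider the idealized interaction of A.3, with $s$ also replaced by $0$ for every client. Its answers are independent of $\theta$. It agrees with the real interaction until a point is lucky or has $\tilde x$ at distance less than $r/2$ from a center.

Centers built from two strings at Hamming distance $d$ are at squared distance $2d/k^2$. So the strings whose centers are at distance less than $r/2$ from a fixed $\tilde x$ differ pairwise in fewer than $k/4$ places. By the Chernoff bound, a uniform string is among them with probability at most

$$\exp\big(-k\,\mathrm{KL}(\tfrac34\,\|\,\tfrac1K)\big)\le K^{-k/6}.$$

Here $\mathrm{KL}$ is the binary relative entropy. It exceeds $0.13$ for $K=2$, and it exceeds $\frac34\ln K-0.57$ for $K\ge3$.

Take a union bound over the $K$ centers and the at most $K^{cA^2}+1$ points. For small $c$ and large $A$, the probability of reaching any ball is at most $0.01$.

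**Conclusion.** Suppose client $i$ is called at most $R/(20p)$ times. By Markov's inequality, its private chain is completed with probability at most $0.05$. Combine this with Lemma 6 and the previous bound. With probability at least $0.9$, every query point and the output $\hat x_i$ have $s=0$ and $\|z_R-e_R^i\|\ge\frac12$. By Lemma 4, $\|\nabla f_i\|\ge\frac15$ at all of them.

Finally, rescale with $g_0=\frac15$. The condition on $\epsilon$ ensures $R\ge k$ and $p\le1$. By (8), $R/(20p)\ge cT_\epsilon/A$. By (11), Assumption 3 holds with $D=1$ and any $\Delta^2\le\omega^2R/8$. Since $\omega^2R/8\ge cLF/A$, the proof is complete. ∎
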